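\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\GL}{GL}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\gb}{\genfrac{[}{]}{0pt}{}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Minimum Distance of Random Codes over Finite Chain Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
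We determine the asymptotic minimum distance of a random linear code over a fixed finite chain ring, for every additive weight and every limiting shape with normalized parts strictly between $0$ and $1$. In contrast to the case of fields, and to a theorem in the literature, it need not reach the Gilbert-Varshamov bound. For the Lee metric we prove that random codes over $\Z/2^s\Z$ attain the bound at every rate. Over $\Z/p^s\Z$, with $p$ odd and $s\geq 2$, they attain it at every rate of at least $1/4$. At sufficiently low rates no linear code over this ring does, and the best linear codes are then asymptotically exactly as good as the best linear codes over $\F_p$. In the Hamming and the homogeneous metric, random codes over a chain ring that is not a field miss the bound at every rate, except for the homogeneous metric on rings with four elements.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

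Over a finite field, a long random linear code lies on the Gilbert-Varshamov (G-V) bound with high probability \cite{bargforney,pierce}. This shows that linearity costs nothing in comparison with the greedy construction, and it tells a cryptographer which minimum distance to expect from a random instance of a decoding problem. The same information is needed for codes over finite chain rings, in particular for the Lee metric on $\Z/p^s\Z$, which has been proposed for code-based cryptography \cite{horlemannweger,leenp}.

Byrne, Horlemann, Khathuria and Weger \cite{bhkw} studied the typical structure of such codes and showed that the free ones have positive density. They also stated that the code generated by a random matrix attains the G-V bound, for every chain ring and every additive metric \cite[Theorem 20]{bhkw}. This last statement is not correct. For example, a $\Z/4\Z$-linear code of positive rate contains a binary code of positive rate. Its relative Hamming distance is therefore asymptotically at most $1/2$, while the quaternary G-V bound extends to $3/4$. The question of how good random ring-linear codes are, and whether any linear codes reach the G-V bound in the Lee metric, thus has to be taken up again.

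In this paper we answer this question, for a fixed ring and growing length. We show that the relative minimum distance of a uniformly random code of given limiting shape, with normalized parts in $(0,1)$, converges to the value of an explicit entropy optimization problem (Theorem \ref{thm:main}). This covers every additive weight, and it applies to random generator matrices as well as to uniformly random codes of a given size. For a class of weights containing the Hamming, homogeneous and Lee weights, the limit at a given rate is the smallest of the G-V distances of the non-zero ideals of the ring, and no other shape does better than the free one (Theorem \ref{thm:centred}). For other metrics, random free codes can even exceed the G-V bound by an exponential factor.

Our main task is then to find out which ideal gives the minimum. For the Hamming and the homogeneous weight it is always the minimal ideal (Theorem \ref{thm:hom}). For the Lee weight the answer depends on the parity of $p$. Over $\Z/2^s\Z$, random codes attain the G-V bound at every rate (Theorem \ref{thm:even}). Over $\Z/p^s\Z$ with $p$ odd and $s\geq2$, only the whole ring and the minimal ideal matter. The bound is attained at all rates of at least $1/4$, and it is missed at low rates (Theorem \ref{thm:odd}). This failure is shared by all linear codes: at sufficiently low rates, the optimal rate of linear codes over $\Z/p^s\Z$ equals that over $\F_p$ (Theorem \ref{thm:optimal}). Altogether, linear codes over $\Z/p^s\Z$ attain the Lee-metric G-V bound at all relative distances if and only if $s=1$ or $p=2$.

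The closest earlier work concerns group codes. Como and Fagnani \cite{comofagnani} showed that the capacity of abelian group codes is limited by one condition for each subgroup, and Sahebi and Pradhan \cite{sahebi} treated non-free ensembles for channel and source coding. Como \cite{como} proved that random $\Z/8\Z$-codes attain the G-V bound for the Euclidean distance of $8$-PSK. The idea of treating each ideal separately is taken from these papers. Our proof of Theorem \ref{thm:main} also follows the first and second moment approach to thresholds over fields in \cite{mosheiff}. Restricting a code to its socle is a standard device, see \cite{norton} for the Hamming metric and \cite{byrneweger} for the Lee metric. Other results of G-V type and other density results over chain rings can be found in \cite{ozbsole,hww}. To our knowledge, the formula for arbitrary weights and shapes is new, as is the determination of the typical Lee distance for all prime powers.

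The paper has the following structure. Section \ref{sec:prelim} fixes the notation and the models of random codes. Section \ref{sec:dist} determines the typical minimum distance. In Section \ref{sec:gv} we compare it with the G-V bound for the three classical weights and draw consequences for optimal codes. Section \ref{sec:concl} contains two open problems.

\section{Preliminaries}\label{sec:prelim}

This section collects the facts on modules and on entropy that we need. General references are \cite{honold} and \cite{csiszar}.

\subsection{Codes over Finite Chain Rings}

Let $\cR$ be a finite chain ring, not necessarily commutative, with maximal ideal $\langle\pi\rangle$, residue field of size $q$ and nilpotency index $s$. Its ideals are $I_i=\pi^i\cR=\cR\pi^i$ for $0\leq i\leq s$, and $|I_i|=q^{s-i}$. We write $I_i^n$ for the Cartesian power. The \emph{depth} of a non-zero $x\in\cR^n$ is the largest $i$ with $x\in I_i^n$.

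A \emph{linear code} is a left submodule $\cC\subseteq\cR^n$, and its \emph{rate} is $\frac1n\log_{|\cR|}|\cC|$. The group $\GL_n(\cR)$ acts on codes from the right. By the Smith normal form, the orbit of $\cC$ contains a code $I_{e_1}\times\cdots\times I_{e_n}$. It is determined by the numbers
\[
\kappa_i=|\{j\mid e_j\leq i\}|,\qquad 0\leq i<s .
\]
We call $\kappa=(\kappa_0\leq\cdots\leq\kappa_{s-1})$ the \emph{profile} of $\cC$. It is the shape of the module $\cC$ read backwards. The code is free if and only if all $\kappa_i$ are equal, and
\begin{equation}\label{eq:layers}
|\cC\cap I_i^n|=q^{\kappa_i+\cdots+\kappa_{s-1}} .
\end{equation}
The reduction of $\cC$ modulo $I_j$ is a code over $\cR/I_j$ with profile $(\kappa_0,\ldots,\kappa_{j-1})$.

By \cite[Theorem 2.4]{honold}, the number of codes with profile $\kappa$ is
\begin{equation}\label{eq:count}
\prod_{i=0}^{s-1}q^{(n-\kappa_i)\kappa_{i-1}}\gb{n-\kappa_{i-1}}{\kappa_i-\kappa_{i-1}}_q
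=q^{\sum_i\kappa_i(n-\kappa_i)+O(1)},
\end{equation}
where $\kappa_{-1}=0$. Here and below, the ring is fixed and $n$ grows.

\subsection{Weights and the Gilbert-Varshamov Bound}

A \emph{weight} is a map $\wt:\cR\to\mathbb{R}$ with $\wt(0)=0$ and $\wt(x)=\wt(-x)>0$ for $x\neq0$. We do not need the triangle inequality. The weight of a vector is the sum of the weights of its entries. The \emph{minimum distance} $d(\cC)$ is the least weight of a non-zero codeword, and $d(\cC)/n$ is the \emph{relative distance}.

\begin{definition}\label{def:weights}
\begin{itemize}
\item[i)] The \emph{Hamming weight} equals $1$ on all non-zero elements.
\item[ii)] The \emph{homogeneous weight} equals $q/(q-1)$ on $I_{s-1}\setminus\{0\}$ and $1$ outside $I_{s-1}$.
\item[iii)] For $x\in\Z/m\Z$, let $|x|$ be the least absolute value of a representative. We use the \emph{Lee weight} in the normalization $\wt_m(x)=4|x|/m$.
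\end{itemize}
\end{definition}

The average of $\wt_m$ is $1$ for even $m$ and $1-m^{-2}$ for odd $m$. In this normalization, the ideal $I_{s-j}$ of $\Z/p^s\Z$ is isometric to $\Z/p^j\Z$.

The entropy $H(X)$ of a random variable is taken to the base $q$. For $0\leq i<s$ and $\delta>0$ we set $Z_i(z)=\sum_{x\in I_i}z^{\wt(x)}$ and
\begin{equation}\label{eq:gibbs}
\begin{split}
H_i(\delta)&:=\max\{H(X)\mid X\text{ takes values in }I_i,\ \E\,\wt(X)\leq\delta\}\\
&\phantom{:}=\inf_{0<z\leq1}\bigl(\log_qZ_i(z)-\delta\log_qz\bigr).
\end{split}
\end{equation}
The equality is the Gibbs variational principle. If $\delta$ is smaller than the average weight of $I_i$, the infimum is attained at the unique $z\in(0,1)$ for which the distribution proportional to $z^{\wt(x)}$ has mean weight $\delta$. This mean weight increases with $z$. In this range $H_i$ increases continuously and strictly from $0$ to $s-i$, and afterwards it is constant.

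\begin{definition}
The \emph{G-V rate} of the alphabet $I_i$ is $g_i(\delta)=1-H_i(\delta)/(s-i)$. For $0<\rho<1$, its \emph{G-V distance} $\Delta_i(\rho)$ is the solution $\delta$ of $g_i(\delta)=\rho$.
\end{definition}

A ball of radius $\delta n$ in $\cR^n$ has $q^{nH_0(\delta)+o(n)}$ elements \cite{loeliger}. Hence there are codes, not necessarily linear, of relative distance at least $\delta$ and rate at least $g_0(\delta)-o(1)$. This is the G-V bound. Codes of rate $\rho$ \emph{attain} it if their relative distance is at least $\Delta_0(\rho)-o(1)$.

\subsection{Random Codes}

All the probabilities that we need follow from the action of $\GL_n(\cR)$.

\begin{lemma}\label{lem:prob}
Let $n\geq2$ and let $\cC$ be uniformly random among the codes with profile $\kappa$. Set $\gamma_i=q^{-\sum_{l=i}^{s-1}(n-\kappa_l)}$ for $0\leq i\leq s$.
\begin{enumerate}
\item If $x$ has depth $i$, then $\PP(x\in\cC)=\gamma_i(1-q^{-\kappa_i})/(1-q^{-n})$.
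\item If $x',z'\in\cR^n$ are linearly independent modulo $I_1$ and $i,j<s$, then
\[
\PP(\pi^ix'\in\cC,\ \pi^jz'\in\cC)\leq\frac{\gamma_i\gamma_j}{(1-q^{-n})(1-q^{1-n})}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Vectors that are independent modulo $I_1$ extend to a basis of $\cR^n$. So the vectors of depth $i$ form one orbit, and so do the pairs $(\pi^ix',\pi^jz')$. The probability in question is the proportion of this orbit that lies in $\cC$, respectively in $\cC\times\cC$. By \eqref{eq:layers} we have $\gamma_i=|\cC\cap I_i^n|/|I_i^n|$, and the first claim follows. For the second, note that the orbit makes up a fraction $(1-q^{-n})(1-q^{1-n})$ of $I_i^n\times I_j^n$.
\end{proof}

\begin{definition}\label{def:random}
Let $0<\rho<1$. A \emph{random code of rate $\rho$} is any of the following:
\begin{enumerate}
\item a uniformly random free code of rank $k$, where $k/n\to\rho$;
\item the row space of a uniformly random matrix in $\cR^{k\times n}$, where $k/n\to\rho$;
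\item a uniformly random code of size $q^\ell$, where $\ell/(sn)\to\rho$.
\end{enumerate}
We say that it has \emph{typical distance} $\delta$ if for every $\varepsilon>0$ we have
\[
\PP\bigl(|d(\cC)/n-\delta|>\varepsilon\bigr)\leq e^{-\Omega(n)}.
\]
The same term is used for other sequences of random codes.
\end{definition}

\section{The Minimum Distance of Random Codes}\label{sec:dist}

We first treat arbitrary weights and then simplify the answer for the weights of Definition \ref{def:weights}.

\subsection{Arbitrary Weights}

Fix $\boldsymbol\rho=(\rho_0,\ldots,\rho_{s-1})$ with $0<\rho_0\leq\cdots\leq\rho_{s-1}<1$. For $0\leq i<j\leq s$, set
\[
\sigma_{i,j}=\sum_{l=i}^{j-1}(1-\rho_l).
\]
Let $\delta_i(\boldsymbol\rho)$ be the minimum of $\E\,\wt(X)$ over all random variables $X$ with values in $I_i$ that satisfy
\begin{equation}\label{eq:constraints}
H(X\bmod I_j)\geq\sigma_{i,j}\qquad\text{for all } i<j\leq s.
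\end{equation}
The uniform distribution on $I_i$ satisfies these conditions strictly, so the minimum exists.

\begin{theorem}\label{thm:main}
Let $\cR$ be a finite chain ring with an arbitrary weight, and let $0<\rho_0\leq\cdots\leq\rho_{s-1}<1$. Let $\cC\subseteq\cR^n$ be uniformly random among the codes with profile $\kappa=\kappa(n)$, where $\kappa_i/n\to\rho_i$ for all $i$. Then $\cC$ has typical distance
\[
\delta(\boldsymbol\rho):=\min_{0\leq i<s}\delta_i(\boldsymbol\rho).
\]
\end{theorem}

\begin{proof}
Write $\delta=\delta(\boldsymbol\rho)$ and fix $\varepsilon>0$. We use the standard facts that there are at most $(n+1)^{|\cR|}$ empirical distributions of vectors of length $n$, and that one with entropy $H$ belongs to $q^{nH+O(\log n)}$ vectors.

We first show that there are no light codewords. By compactness there is an $\eta>0$ with the following property: for each $i$, every $X$ on $I_i$ with $H(X\bmod I_j)\geq\sigma_{i,j}-\eta$ for all $j>i$ has $\E\,\wt(X)\geq\delta-\varepsilon$. Suppose that $x\in\cC$ has depth $i$ and weight less than $(\delta-\varepsilon)n$. Then for some $j>i$, the vector $x\bmod I_j$ has empirical entropy less than $\sigma_{i,j}-\eta$. This vector has depth $i$ and lies in $\cC\bmod I_j$, which is uniformly distributed among the codes of its profile. There are at most $q^{n(\sigma_{i,j}-\eta)+o(n)}$ such vectors. By Lemma \ref{lem:prob} applied to $\cR/I_j$, each of them lies in $\cC\bmod I_j$ with probability $q^{-n\sigma_{i,j}+o(n)}$. A union bound over the vectors and over $i,j$ gives
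\[
\PP\bigl(d(\cC)<(\delta-\varepsilon)n\bigr)\leq q^{-\eta n+o(n)}.
\]

For the other direction, choose $i$ with $\delta_i(\boldsymbol\rho)=\delta$, and mix a minimizing distribution with a small multiple of the uniform distribution on $I_i$. By concavity of entropy, we obtain an $X$ on $I_i$ and an $\eta>0$ such that
\[
\E\,\wt(X)<\delta+\varepsilon,\qquad H(X\bmod I_j)\geq\sigma_{i,j}+2\eta\quad\text{for all } j>i.
\]
Choose empirical distributions on $I_i$ that converge to the law of $X$, and let $T\subseteq I_i^n$ be the set of vectors having the chosen distribution. For large $n$, all vectors of $T$ have depth $i$ and weight less than $(\delta+\varepsilon)n$. Moreover, for $j>i$ the image of $T$ modulo $I_j$ has at least $q^{n(\sigma_{i,j}+\eta)}$ elements. All fibres of this reduction have the same size, because coordinate permutations act transitively on $T$. Let $Y=|T\cap\cC|$. By Lemma \ref{lem:prob},
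\[
\E Y\geq(1-e^{-\Omega(n)})\,|T|\gamma_i .
\]

For $x,y\in T$, let $j\in\{i,\ldots,s\}$ be the largest index such that $z=y-ax\in I_j^n$ for some $a\in\cR$. We claim that
\begin{equation}\label{eq:pair}
\PP(x,y\in\cC)=\PP(x,z\in\cC)\leq(1+e^{-\Omega(n)})\,\gamma_i\gamma_j .
\end{equation}
If $j=s$, then $z=0$ and this is part (1) of Lemma \ref{lem:prob}. Otherwise write $x=\pi^ix'$ and $z=\pi^jz'$. Suppose that $z'\equiv cx'\pmod{I_1}$ for some $c\in\cR$. Since $\pi^jc=a'\pi^i$ for some $a'\in\cR$, we get $z\equiv a'x\pmod{I_{j+1}}$, contradicting the choice of $j$. So $x'$ and $z'$ are independent modulo $I_1$, and part (2) gives \eqref{eq:pair}.

Given $x$ and $j>i$, the corresponding vectors $y$ lie in at most $|\cR|$ fibres of the reduction modulo $I_j$. Their number is thus at most $|\cR|\,|T|\,q^{-n(\sigma_{i,j}+\eta)}$, whereas $\gamma_j=\gamma_iq^{n\sigma_{i,j}+o(n)}$. For $j=i$ there are at most $|T|$ vectors $y$. Summing \eqref{eq:pair}, we obtain
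\[
\E Y^2\leq(1+e^{-\Omega(n)})\,(|T|\gamma_i)^2\bigl(1+q^{-\eta n+o(n)}\bigr).
\]
Chebyshev's inequality now gives $\PP(Y=0)\leq e^{-\Omega(n)}$, as required.
\end{proof}

\begin{corollary}\label{cor:models}
In each of the three models of Definition \ref{def:random}, a random code of rate $\rho\in(0,1)$ has typical distance $\delta(\rho,\ldots,\rho)$.
\end{corollary}

\begin{proof}
The first model is a special case of Theorem \ref{thm:main}. In the second, the matrix has rank $k$ modulo $I_1$ except with probability at most $q^{k-n}$. Conditioned on this event, its row space is a uniformly random free code of rank $k$.

In the third model we have $\sum_i\kappa_i=\ell$, and therefore
\[
\sum_i\kappa_i(n-\kappa_i)=n\ell-\frac{\ell^2}{s}-\sum_i\Bigl(\kappa_i-\frac{\ell}{s}\Bigr)^2 .
\]
We compare with the profile whose entries differ by at most one. By \eqref{eq:count}, we have $|\kappa_i-\ell/s|\leq n^{2/3}$ for all $i$, except with probability at most $q^{-n^{4/3}+O(\log n)}$. It remains to apply Theorem \ref{thm:main} to the profile in this range that has, for each $n$, the largest probability of a deviation by more than $\varepsilon$.
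\end{proof}

\begin{remark}\label{rem:error}
Let $G\in\cR^{k\times n}$ be uniformly random and let $x=\pi^iy$, where $y$ has depth $0$. Then $xG$ is uniformly distributed on $I_i^n$, rather than on $\cR^n$. The proof of \cite[Theorem 20]{bhkw} passes from $yG$ to $xG$ by means of an upper bound for $\wt(xG)$ in terms of $\wt(yG)$, where a lower bound would be needed. The density theorems of \cite{bhkw} do not depend on this step.
\end{remark}

The conditions with $j<s$ in \eqref{eq:constraints} cannot be omitted. They can even lift random codes above the G-V bound.

\begin{example}\label{ex:above}
Let $s=2$ and $q=r^2$. Give weight $1$ to the units whose residue lies in the subfield $\F_r$, and weight $2$ to all other non-zero elements. This defines a metric. For $i\in\{0,1\}$ and $X$ on $I_i$, conditioning on $\wt(X)$ shows that
\[
H(X\bmod I_{i+1})\leq\log_q3+\tfrac12\PP(\wt(X)=1)+\PP(\wt(X)=2)=\log_q3+\tfrac12\E\,\wt(X).
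\]
Thus a random code of rate $1/2$ has typical distance at least $1-2\log_q3$. On the other hand, there are $(r-1)q$ elements of weight $1$, so $\Delta_0(1/2)\leq(1+\log_q(r-1))^{-1}$. As $q\to\infty$, these two bounds tend to $1$ and $2/3$. Hence for large $q$, random free codes are exponentially larger than the G-V bound guarantees.
\end{example}

\subsection{Centred Weights}

The effect in Example \ref{ex:above} is caused by cosets of an ideal that are lighter than the ideal itself. We now exclude this.

\begin{definition}
A weight is \emph{centred} if for every ideal $I$, every $a\in\cR$ and every $0<z\leq1$,
\[
\sum_{x\in a+I}z^{\wt(x)}\leq\sum_{x\in I}z^{\wt(x)}.
\]
\end{definition}

\begin{lemma}\label{lem:centred}
The Hamming, homogeneous and Lee weights are centred.
\end{lemma}

\begin{proof}
We may assume that $I\neq0$ and $a\notin I$. The Hamming and the homogeneous weight equal $1$ on $a+I$ and have average at most $1$ on $I$. So the claim follows from Jensen's inequality.

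For the Lee weight, send $x\in\Z/m\Z$ to the indicator vector of the arc $\{2x,\ldots,2x+m-1\}\subseteq\Z/2m\Z$. The images of $x$ and $y$ have Hamming distance $4|x-y|$. Therefore $(z^{\wt_m(x-y)})_{x,y}$ is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$, where $t=z^{1/m}$. It is thus positive semidefinite. The Cauchy-Schwarz inequality for this form, applied to the indicator functions of $a+I$ and $I$, gives the claim.
\end{proof}

\begin{theorem}\label{thm:centred}
Assume that the weight is centred, and let $\bar\rho_i$ be the average of $\rho_i,\ldots,\rho_{s-1}$. Then
\[
\delta(\boldsymbol\rho)=\min_{0\leq i<s}\Delta_i(\bar\rho_i).
\]
In particular, a random code of rate $\rho\in(0,1)$ has typical distance $\min_i\Delta_i(\rho)$, and no other $\boldsymbol\rho$ with average $\rho$ gives a larger typical distance.
\end{theorem}

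\begin{proof}
Let $\delta=\min_i\Delta_i(\bar\rho_i)$, and note that $H_i(\Delta_i(\bar\rho_i))=\sigma_{i,s}$. The condition $j=s$ in \eqref{eq:constraints} shows that $\delta(\boldsymbol\rho)\geq\delta$.

Conversely, let $i$ attain the minimum, and choose $X$ on $I_i$ with $\E\,\wt(X)\leq\delta$ and $H(X)=\sigma_{i,s}$. Let $i<j<s$. We apply the Gibbs inequality on each coset of $I_j$ and use that the weight is centred. This gives, for all $0<z\leq1$,
\[
H(X\mid X\bmod I_j)\leq\log_qZ_j(z)-\delta\log_qz .
\]
By \eqref{eq:gibbs}, the conditional entropy is at most $H_j(\delta)\leq\sigma_{j,s}$. Hence
\[
H(X\bmod I_j)\geq\sigma_{i,s}-\sigma_{j,s}=\sigma_{i,j}.
\]
So $X$ satisfies \eqref{eq:constraints}, and $\delta(\boldsymbol\rho)\leq\delta$. The last assertion holds because $\bar\rho_i\geq\bar\rho_0=\rho$ and each $\Delta_i$ is decreasing.
\end{proof}

\section{Connections to the Gilbert-Varshamov Bound}\label{sec:gv}

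By Theorem \ref{thm:centred}, random codes with a centred weight attain the G-V bound at rate $\rho$ if and only if $g_i(\delta)\geq g_0(\delta)$ for all $i$, where $\delta=\Delta_0(\rho)$. To compare these functions, we substitute $z^{s-i}$ for $z$ in \eqref{eq:gibbs} and get
\begin{equation}\label{eq:dual}
g_i(\delta)=\sup_{0<z\leq1}\Bigl(1+\delta\log_qz-\frac{1}{s-i}\log_qZ_i(z^{s-i})\Bigr).
\end{equation}

\subsection{The Hamming and the Homogeneous Metric}

Let $h_q$ denote the $q$-ary entropy function on $[0,1-1/q]$.

\begin{theorem}\label{thm:hom}
Let $0<\rho<1$. A random code of rate $\rho$ has typical distance $h_q^{-1}(1-\rho)$ in the Hamming metric and $\frac{q}{q-1}h_q^{-1}(1-\rho)$ in the homogeneous metric. If $s\geq2$, this is strictly less than $\Delta_0(\rho)$, except in the homogeneous metric with $q=s=2$, where equality holds.
\end{theorem}

\begin{proof}
In both cases, the stated value is $\Delta_{s-1}(\rho)$. Let $j=s-i\geq2$ and $0<z<1$. Let $c$ be the common weight of the non-zero elements of $I_{s-1}$, and let $\wt_H$ be the Hamming weight on $\F_q^j$. Then
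\[
Z_{s-1}(z)^j=\sum_{v\in\F_q^j}z^{c\,\wt_H(v)} .
\]
In the Hamming metric, this is larger than $1+(q^j-1)z^j=Z_i(z^j)$.

In the homogeneous metric we have $c=q/(q-1)$. The multiples of the all-one vector contribute $1+(q-1)z^{cj}$ to the sum. On the remaining $q^j-q$ vectors, $c\,\wt_H(v)$ has average $(jq^j-jq)/(q^j-q)=j$. Jensen's inequality gives
\[
Z_{s-1}(z)^j\geq1+(q-1)z^{cj}+(q^j-q)z^j=Z_i(z^j).
\]
Since one of the remaining vectors has Hamming weight $1$, equality requires $c=j$, that is, $q=j=2$. In that case equality does hold.

By \eqref{eq:dual}, we have $g_i\geq g_{s-1}$. At $\delta=\Delta_{s-1}(\rho)$, the supremum for $g_{s-1}$ is attained at some $z<1$, so a strict inequality above gives $g_i(\delta)>\rho$. Now apply Theorem \ref{thm:centred}.
\end{proof}

\subsection{\texorpdfstring{The Lee Metric over $\Z/2^s\Z$}{The Lee Metric for Even Moduli}}

For an integer $m\geq2$, define
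\[
\varphi_m(b)=\log_m\sum_{x\in\Z/m\Z}m^{-b\,\wt_m(x)},\qquad
G_m(\delta)=\sup_{b\geq0}\bigl(1-b\delta-\varphi_m(b)\bigr).
\]
For $\cR=\Z/p^s\Z$, equation \eqref{eq:dual} with $z=p^{-b}$ shows that $g_{s-j}=G_{p^j}$. Since $1+2\cdot4^{-b}+4^{-2b}=(1+4^{-b})^2$, we have
\begin{equation}\label{eq:gray}
\varphi_2=\varphi_4,\qquad G_2(\delta)=G_4(\delta)=1-h_2(\delta/2)\quad(0<\delta\leq1),
\end{equation}
as one expects from the Gray map.

We compare different moduli by letting $m$ vary continuously. For real $m\geq4$ and $b>0$, put
\[
L=\ln m,\qquad\beta=bL,\qquad
\psi_m(b)=\log_m\Bigl((1-e^{-2\beta})\coth\frac{2\beta}{m}\Bigr).
\]
With $u=2\beta/m$, the sum in $\varphi_m$ is the geometric sum $\sum_xe^{-2u|x|}$. It equals $(1-e^{-2\beta})\coth u$ for even $m$, and it exceeds this value by $e^{-2\beta}\tanh(u/2)$ for odd $m$. Thus $\varphi_m=\psi_m$ for even $m\geq4$. For odd $m\geq5$ we get
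\begin{equation}\label{eq:oddcorr}
0\leq\varphi_m(b)-\psi_m(b)\leq\frac{\tanh(u/2)\tanh u}{L(e^{2\beta}-1)}\leq\frac{b}{m^2}\cdot\frac{2\beta}{e^{2\beta}-1}\leq b\,m^{-2-b}.
\end{equation}

We will use the functions
\[
S(v)=\frac{v}{\sinh v},\qquad\tau(v)=v\coth v-1,\qquad
\theta(m)=\ln4-\frac12-\frac{8(2\ln m-1)}{m^2}.
\]
They satisfy $vS'(v)=-S(v)\tau(v)$, $\theta(4)=0$ and $d\theta/dL=32(L-1)/m^2$. In particular, $\theta$ is increasing for $m\geq4$.

\begin{proposition}\label{prop:mono}
For all real $m'>m\geq4$ and $b>0$,
\[
\psi_{m'}(b)-\psi_m(b)>\frac{\theta(m)}{6}\,b\,\bigl(m^{-b}-(m')^{-b}\bigr)\geq0 .
\]
\end{proposition}

\begin{proof}
Put $v=4\beta/m$. Differentiating with $b$ fixed gives $\partial\psi_m(b)/\partial L=\Gamma(\beta,m)/L^2$, where
\[
\Gamma(\beta,m)=\frac{2\beta}{e^{2\beta}-1}-\ln(1-e^{-2\beta})+(L-1)S(v)-\ln\coth\frac v2 .
\]
We now regard $\beta$ and $L$ as independent variables. Then
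\begin{align}
\beta\,\frac{\partial\Gamma}{\partial\beta}&=S(v)-S(\beta)^2-(L-1)S(v)\tau(v),\label{eq:dbeta}\\
\frac{\partial\Gamma}{\partial L}&=(L-1)S(v)\tau(v).\label{eq:dL}
\end{align}
Moreover, $\Gamma(\beta,m)$ tends to $0$ both as $\beta\to0$ and as $\beta\to\infty$.

We first show that $\Gamma(\beta,4)>0$. For $m=4$ we have $v=\beta$, so \eqref{eq:dbeta} has the sign of
\[
\frac{1-S(\beta)}{\tau(\beta)}-(\ln4-1)
=\frac{\sum_{k\geq1}\beta^{2k+1}/(2k+1)!}{\sum_{k\geq1}2k\,\beta^{2k+1}/(2k+1)!}-(\ln4-1).
\]
The ratios $1/(2k)$ of the coefficients decrease, so the quotient of the two series decreases strictly, from $1/2$ to $0$. As $0<\ln4-1<1/2$, the function $\Gamma(\cdot,4)$ first increases and then decreases. It tends to $0$ at both ends and is therefore positive.

Next, we claim that
\begin{equation}\label{eq:Stau}
S(v)\tau(v)\geq\tfrac13v^2e^{-v}\qquad\text{for } v>0 .
\end{equation}
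This is equivalent to $3(v\cosh v-\sinh v)\geq ve^{-v}\sinh^2v$. The right side equals $v(1+e^{-v})^2\sinh^2(v/2)$, which is at most $2v(\cosh v-1)$. For $k\geq1$, the coefficient of $v^{2k+1}/(2k+1)!$ is $6k$ in $3(v\cosh v-\sinh v)$ and $4k+2$ in $2v(\cosh v-1)$. This proves \eqref{eq:Stau}.

For $m\geq4$ we have $v\leq\beta$. Hence \eqref{eq:dL} and \eqref{eq:Stau} give
\[
\frac{\partial\Gamma}{\partial L}\geq\frac{16(L-1)}{3m^2}\,\beta^2e^{-\beta}=\frac{\beta^2e^{-\beta}}{6}\,\frac{d\theta}{dL}.
\]
Integrating from $m=4$ yields $\Gamma(\beta,m)>\theta(m)\beta^2e^{-\beta}/6$. In other words,
\[
\frac{\partial\psi_m(b)}{\partial L}>\frac{\theta(m)}{6}\,b^2e^{-bL}.
\]
We integrate this from $\ln m$ to $\ln m'$ and use that $\theta$ is increasing.
\end{proof}

\begin{theorem}\label{thm:even}
For every $s\geq1$ and every $0<\rho<1$, a random code of rate $\rho$ over $\Z/2^s\Z$ has typical Lee distance $\Delta_0(\rho)$. That is, it attains the Gilbert-Varshamov bound.
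\end{theorem}

\begin{proof}
By \eqref{eq:gray} and Proposition \ref{prop:mono}, we have $\varphi_2=\varphi_4\leq\varphi_8\leq\cdots$. Hence $G_2=G_4\geq G_8\geq\cdots$, and the minimum in Theorem \ref{thm:centred} is attained at $i=0$.
\end{proof}

\subsection{\texorpdfstring{The Lee Metric over $\Z/p^s\Z$ for Odd $p$}{The Lee Metric for Odd Moduli}}

Let $p$ be an odd prime. The average weight $1-p^{-2j}$ of $\Z/p^j\Z$ now increases with $j$. So the inequality $G_{p^j}\geq G_{p^{j+1}}$ must fail when $\delta$ is close to this average. We show that it can only fail for large $\delta$.

\begin{lemma}\label{lem:step}
Let $m=p^j\geq7$ and $0<\delta\leq1-7(j+1)/m^2$. Then $G_m(\delta)\geq G_{pm}(\delta)$.
\end{lemma}

\begin{proof}
The function $1-b\delta-\psi_{pm}(b)$ extends to $b=0$ with value $0$ and slope $1-\delta>0$, and it tends to $-\infty$ as $b\to\infty$. So it has a maximum at some $b>0$. Put $\beta=b\ln(pm)$ and $v=4\beta/(pm)$. The vanishing of the derivative at $b$ reads
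\[
1-\delta=\frac{\tau(\beta)+1-S(v)}{\beta}.
\]
We have $\tau(\beta)\leq\beta^2/3$, $1-S(v)\leq v^2/6$ and $pm\geq27$. Therefore
\[
1-\delta\leq\frac\beta3\Bigl(1+\frac{8}{(pm)^2}\Bigr)\leq1.011\,\frac\beta3 .
\]
It follows that $x:=b\ln p=\beta/(j+1)\geq20.7/m^2$, and so
\[
1-p^{-b}\geq\frac{x}{1+x}\geq\frac{20.7}{m^2+20.7}.
\]
Since $\theta(m)\geq\theta(7)>0.414>6/20.7+6/m^2$, we conclude that $\theta(m)(1-p^{-b})\geq6/m^2$. By \eqref{eq:oddcorr} and Proposition \ref{prop:mono},
\[
\varphi_m(b)\leq\psi_m(b)+b\,m^{-2-b}\leq\psi_m(b)+\frac{\theta(m)}6\,b\,m^{-b}(1-p^{-b})\leq\psi_{pm}(b).
\]
Thus $G_m(\delta)\geq1-b\delta-\psi_{pm}(b)$. By the choice of $b$ and because $\varphi_{pm}\geq\psi_{pm}$, the right side is at least $G_{pm}(\delta)$.
\end{proof}

The two smallest moduli are handled directly.

\begin{lemma}\label{lem:small}
For $p\in\{3,5\}$ and $0<\delta\leq0.44$ we have $G_p(\delta)\geq G_{p^2}(\delta)$. For $\delta\geq0.55$ we have $G_3(\delta)\leq G_9(\delta)$.
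\end{lemma}

\begin{proof}
Put $y=p^{-4b/p^2}$ and
\[
N_1=\sum_{x\in\Z/p\Z}y^{p|x|},\qquad N_2=\sum_{x\in\Z/p^2\Z}y^{2|x|}.
\]
Then $\varphi_{p^2}(b)-\varphi_p(b)$ has the sign of $N_2-N_1^2$. To prove $G_m(\delta)\geq G_{m'}(\delta)$, it suffices to have $\varphi_m\leq\varphi_{m'}$ at the point where the supremum for $G_{m'}(\delta)$ is attained. We locate this point by its mean weight, as explained after \eqref{eq:gibbs}.

For $p=3$ we have
\[
N_2-N_1^2=2y^2(1-y)(1-y-y^4-y^5).
\]
This is positive for $0<y\leq2/3$ and negative for $0.7\leq y<1$. At $y=2/3$, the distribution proportional to $y^{2|x|}$ on $\Z/9\Z$ has mean weight $0.4409\ldots>0.44$. This gives the first claim for $p=3$. At $y=0.7$, the distribution proportional to $y^{3|x|}$ on $\Z/3\Z$ has mean weight $0.542\ldots<0.55$. This gives the last claim for $\delta<8/9$, and for larger $\delta$ we have $G_3(\delta)=0$.

For $p=5$ we have
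\[
\tfrac12(N_2-N_1^2)=\sum_{k=1}^{12}y^{2k}-2y^5-4y^{10}-4y^{15}-2y^{20}.
\]
The inequality of arithmetic and geometric means gives
\begin{gather*}
y^4+y^6\geq2y^5,\qquad y^8+y^{10}+y^{12}\geq3y^{10},\qquad y^{14}+y^{16}\geq2y^{15},\\
y^{18}+y^{22}\geq2y^{20},\qquad y^{20}\geq2y^{15}-y^{10}.
\end{gather*}
So the expression is at least $y^2-2y^{10}$, which is positive for $0<y^2\leq4/5$. At $y^2=4/5$, the mean weight on $\Z/25\Z$ is $0.58\ldots>0.44$.
\end{proof}

We write $G_m^{-1}(\rho)$ for the solution of $G_m(\delta)=\rho$, so that $\Delta_0=G_{p^s}^{-1}$.

\begin{theorem}\label{thm:odd}
Let $p$ be an odd prime, $s\geq2$ and $0<\rho<1$. A random code of rate $\rho$ over $\Z/p^s\Z$ has typical Lee distance
\[
\min\bigl\{G_{p^s}^{-1}(\rho),\ G_p^{-1}(\rho)\bigr\}.
\]
\begin{enumerate}
\item It attains the G-V bound if $\Delta_0(\rho)\leq\max\{0.44,\,1-14/p^2\}$. This holds in particular for all $\rho\geq1/4$.
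\item It misses the G-V bound if $\Delta_0(\rho)\geq1-1/p^2$. This holds for all sufficiently small $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:centred}, the formula follows once we show that
\begin{equation}\label{eq:twoterms}
\min_{1\leq j\leq s}G_{p^j}(\delta)=\min\{G_p(\delta),G_{p^s}(\delta)\}\qquad\text{for all }\delta>0.
\end{equation}
For $\delta\geq1-p^{-2}$ both sides vanish, so let $\delta<1-p^{-2}$. If $j\geq2$ and $(p,j)\neq(3,2)$, then $p^{2j-2}\geq7(j+1)$, and Lemma \ref{lem:step} gives $G_{p^j}(\delta)\geq G_{p^{j+1}}(\delta)$. For $(p,j)=(3,2)$, the same holds if $\delta\leq1-21/81$. For larger $\delta$ we have $G_9(\delta)\geq G_3(\delta)$ by Lemma \ref{lem:small}. This proves \eqref{eq:twoterms}.

Now let $\delta\leq\max\{0.44,1-14/p^2\}$. Then we also have $G_p(\delta)\geq G_{p^2}(\delta)$, by Lemma \ref{lem:step} for $p\geq7$ and by Lemma \ref{lem:small} for $p\leq5$. So $G_{p^j}(\delta)$ is non-increasing in $j\geq1$, which proves the first sentence of (1). Furthermore, $\varphi_{p^s}\geq\psi_{p^s}\geq\varphi_4$, and \eqref{eq:gray} gives
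\[
G_{p^s}(0.44)\leq1-h_2(0.22)<\tfrac14 .
\]
Hence $\Delta_0(\rho)<0.44$ for $\rho\geq1/4$.

For (2), note that $G_p^{-1}(\rho)<1-p^{-2}$, whereas $\Delta_0(\rho)\to1-p^{-2s}$ as $\rho\to0$.
\end{proof}

\begin{example}
The range of failure need not be negligible. Over $\Z/9\Z$, a numerical evaluation shows that $G_3$ and $G_9$ cross near $\delta=0.47$, at a rate of about $0.19$. Below this rate, the typical distance is that of the ternary code $\cC\cap I_1^n$.
\end{example}

\subsection{Optimal Linear Codes in the Lee Metric}

We finally show that the loss at low rates is not caused by the random choice. Let $\alpha_m(\delta)$ be the upper limit, as $n\to\infty$, of the largest rate of a linear code in $(\Z/m\Z)^n$ whose non-zero words all have Lee weight at least $\delta n$.

\begin{theorem}\label{thm:optimal}
Let $p$ be an odd prime, $s\geq2$ and $A=1-p^{-2}$. For $0<\delta<1$,
\[
\min\Bigl\{\alpha_p(\delta),\frac{A^2(1-\delta)^2}{2s\ln p}\Bigr\}\leq\alpha_{p^s}(\delta)\leq\alpha_p(\delta)\leq\max\Bigl\{0,1-\frac\delta A\Bigr\}.
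\]
Consequently, there is a $\delta_0<A$ such that
\[
\alpha_{p^s}(\delta)=\alpha_p(\delta)<G_{p^s}(\delta)\qquad\text{for }\delta_0\leq\delta<1-p^{-2s}.
\]
\end{theorem}

\begin{proof}
The two upper bounds are standard. If $\cC$ has profile $\kappa$, then $\cC\cap I_{s-1}^n$ is isometric to a linear code over $\F_p$ of rate $\kappa_{s-1}/n$, which is at least the rate of $\cC$. Hence $\alpha_{p^s}\leq\alpha_p$. A code of dimension $k$ over $\F_p$ has, for $1\leq t\leq k$, a subcode of dimension $t$ supported on at most $n-k+t$ positions. Averaging over its non-zero words gives $d\leq A(n-k+t)/(1-p^{-t})$. Letting $t$ grow slowly yields the last inequality.

For the lower bound, let $\bar G\in\F_p^{k\times n}$ generate a code of dimension $k$ and minimum distance at least $\delta n$. Lift the entries of $\bar G$ independently and uniformly to obtain a matrix $G$ over $\Z/p^s\Z$. It generates a free code of rate $k/n$. Every non-zero codeword has the form $p^{s-j}xG$ with $1\leq j\leq s$ and $x\not\equiv0\pmod p$, and its weight is $\wt_{p^j}(xG\bmod p^j)$. The vector $xG\bmod p^j$ is a uniformly random lift of the non-zero codeword $c=x\bar G$. For $j=1$, its weight is at least $\delta n$.

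Let $j\geq2$ and $M=p^{j-1}$. The lifts of $a\in\F_p$ to $\Z/p^j\Z$ are the elements $a+pl$ with $|l|\leq(M-1)/2$, where $a$ is represented in $(-p/2,p/2)$. Their absolute values add up to $|a|+p(M^2-1)/4$. Their average weight is thus $1-M^{-2}(1-\wt_p(a))$. Consequently, the codeword has expected weight
\[
n-\frac{n-\wt_p(c)}{M^2}\geq n-\frac{(1-\delta)n}{p^2}=\delta n+A(1-\delta)n .
\]
Its entries are independent and have weights in $[0,2]$. By Hoeffding's inequality \cite{hoeffding}, its weight is less than $\delta n$ with probability at most $\exp(-A^2(1-\delta)^2n/2)$. There are fewer than $p^{sk}$ non-zero codewords. So if
\[
\frac kn\leq\frac{A^2(1-\delta)^2}{2s\ln p},
\]
then some lift has minimum distance at least $\delta n$. Applying this to subcodes of optimal codes over $\F_p$ proves the lower bound.

Finally, $\max\{0,1-\delta/A\}$ vanishes for $\delta\geq A$, while $A^2(1-\delta)^2/(2s\ln p)$ and $G_{p^s}(\delta)$ are positive for $\delta<1-p^{-2s}$. The existence of $\delta_0$ follows by continuity.
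\end{proof}

\begin{corollary}\label{cor:class}
Let $p$ be a prime and $s\geq1$. Then $\alpha_{p^s}(\delta)\geq G_{p^s}(\delta)$ holds for all $\delta>0$ if and only if $s=1$ or $p=2$.
\end{corollary}

\begin{proof}
For $s=1$ use Theorem \ref{thm:centred}, and for $p=2$ use Theorem \ref{thm:even}. All other cases are excluded by Theorem \ref{thm:optimal}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We close with two questions that our arguments leave open. For odd $p$, Theorem \ref{thm:odd} gives the typical distance at every rate. It also confines the points where the two terms of the minimum change roles to an explicit interval, but we have not shown that there is only one such point.

\begin{problem}
Let $p$ be odd and $s\geq2$. Does $G_p-G_{p^s}$ change sign exactly once on $(0,1-p^{-2})$?
\end{problem}

The second question concerns optimal codes. Restriction to the minimal ideal shows that $\alpha_{p^s}\leq\alpha_p$ also for $p=2$. For $\Z/4\Z$, Theorem \ref{thm:even} and \eqref{eq:gray} therefore give
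\[
1-h_2(\delta/2)\leq\alpha_4(\delta)\leq\alpha_2(\delta).
\]
Equality would hold throughout if the binary G-V bound were tight for linear codes. The lifting argument of Theorem \ref{thm:optimal} does not apply here, because both alphabets have the same average weight.

\begin{problem}
Is $\alpha_4(\delta)=\alpha_2(\delta)$ for all $0<\delta<1$? In other words, are $\Z/4\Z$-linear codes asymptotically exactly as good as binary linear codes?
\end{problem}

\begin{thebibliography}{99}

\bibitem{bargforney}
Alexander Barg and G.~David Forney.
\newblock Random codes: Minimum distances and error exponents.
\newblock {\em IEEE Transactions on Information Theory}, 48(9):2568--2573, 2002.

\bibitem{bhkw}
Eimear Byrne, Anna-Lena Horlemann, Karan Khathuria, and Violetta Weger.
\newblock Density of free modules over finite chain rings.
\newblock {\em arXiv:2106.09403}, 2021.

\bibitem{byrneweger}
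Eimear Byrne and Violetta Weger.
\newblock Bounds in the {L}ee metric and optimal codes.
\newblock {\em Finite Fields and Their Applications}, 87:102151, 2023.

\bibitem{como}
Giacomo Como.
\newblock Group codes outperform binary-coset codes on nonbinary symmetric memoryless channels.
\newblock {\em IEEE Transactions on Information Theory}, 56(9):4321--4334, 2010.

\bibitem{comofagnani}
Giacomo Como and Fabio Fagnani.
\newblock The capacity of finite {A}belian group codes over symmetric memoryless channels.
\newblock {\em IEEE Transactions on Information Theory}, 55(5):2037--2054, 2009.

\bibitem{csiszar}
Imre Csisz\'ar and J\'anos K\"orner.
\newblock {\em Information Theory: Coding Theorems for Discrete Memoryless Systems}.
\newblock Cambridge University Press, second edition, 2011.

\bibitem{hoeffding}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
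\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{honold}
Thomas Honold and Ivan Landjev.
\newblock Linear codes over finite chain rings.
\newblock {\em Electronic Journal of Combinatorics}, 7:R11, 2000.

\bibitem{hww}
Anna-Lena Horlemann, Violetta Weger, and Nadja Willenborg.
\newblock On the density of codes over finite chain rings.
\newblock {\em arXiv:2212.09568}, 2022.

\bibitem{horlemannweger}
Anna-Lena Horlemann-Trautmann and Violetta Weger.
\newblock Information set decoding in the {L}ee metric with applications to cryptography.
\newblock {\em Advances in Mathematics of Communications}, 15(4):677--699, 2021.

\bibitem{loeliger}
Hans-Andrea Loeliger.
\newblock An upper bound on the volume of discrete spheres.
\newblock {\em IEEE Transactions on Information Theory}, 40(6):2071--2073, 1994.

\bibitem{mosheiff}
Jonathan Mosheiff, Nicolas Resch, Noga Ron-Zewi, Shashwat Silas, and Mary Wootters.
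\newblock {LDPC} codes achieve list decoding capacity.
\newblock In {\em 61st IEEE Symposium on Foundations of Computer Science}, pages 458--469, 2020.

\bibitem{norton}
Graham~H. Norton and Ana S\u{a}l\u{a}gean.
\newblock On the {H}amming distance of linear codes over a finite chain ring.
\newblock {\em IEEE Transactions on Information Theory}, 46(3):1060--1067, 2000.

\bibitem{ozbsole}
Ferruh \"{O}zbudak and Patrick Sol\'e.
\newblock Gilbert-{V}arshamov type bounds for linear codes over finite chain rings.
\newblock {\em Advances in Mathematics of Communications}, 1(1):99--109, 2007.

\bibitem{pierce}
John~N. Pierce.
\newblock Limit distribution of the minimum distance of random linear codes.
\newblock {\em IEEE Transactions on Information Theory}, 13(4):595--599, 1967.

\bibitem{sahebi}
Aria~G. Sahebi and S.~Sandeep Pradhan.
\newblock Abelian group codes for channel coding and source coding.
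\newblock {\em IEEE Transactions on Information Theory}, 61(5):2399--2414, 2015.

\bibitem{leenp}
Violetta Weger, Karan Khathuria, Anna-Lena Horlemann, Massimo Battaglioni, Paolo Santini, and Edoardo Persichetti.
\newblock On the hardness of the {L}ee syndrome decoding problem.
\newblock {\em arXiv:2002.12785}, 2020.

\end{thebibliography}

\end{document}
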